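# Robust locally private nonparametric regression: how the loss determines the number of rounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Online algorithms for robust regression under local differential privacy (LDP) show each user the current model before collecting a report. We determine how much of this feedback is necessary. For $\beta$-smooth regression in $d$ variables, we find the minimax rate of $\varepsilon$-LDP protocols with $k$ rounds, up to constants that do not depend on $k$. The result covers the quantile loss, the Huber loss and their smoothed versions, and it assumes no moments of the noise. With $N=n\varepsilon^2$, the rate for quantile regression with a bounded error density is

$$N^{-\frac{\beta}{\beta+d}(1-\rho^k)},\qquad \rho=\frac{d(\beta-1)}{d\beta+2\beta+d}.$$

Every round therefore improves the exponent, and $\log\log N/\log(1/\rho)+O(1)$ rounds are necessary and sufficient for the best private rate. Huber regression needs an explicit finite number of rounds, which is unbounded in $\beta$ and $d$. For an arbitrary convex loss with linear tails, we give a variational formula for the one-round risk. The upper bounds use one pass and one bit per user. The lower bounds allow every user to speak in every round.

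## 1 Introduction

Quantile and Huber losses are the standard way to protect a nonparametric regression against heavy tails and outlying responses. Without privacy, this protection does not change the rate of convergence. For example, local polynomial quantile regression attains the squared error $n^{-2\beta/(2\beta+d)}$ of mean regression [Chaudhuri, 1991].

Under pure LDP, the effective sample size is $N=n\varepsilon^2$ and the benchmark rate becomes $N^{-\beta/(\beta+d)}$. Duchi et al. [2018] found this slowdown in density estimation. Berrett et al. [2021] and Györfi and Kroll [2022] studied it for mean regression, using protocols in which all users report at once.

Work on robust losses has mostly relied on interaction. Gu et al. [2025] proposed a private functional stochastic gradient method for Huber regression. They also discussed updating the model in batches and left general M-estimators open. Stochastic gradient methods have likewise been used for medians [Li et al., 2023] and linear quantile regression [Liu and Hu, 2026]. In these methods each report waits for the previous one, so there are $n$ rounds.

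Interaction is known to help in some private problems. It gives exponential savings for high-dimensional linear models [Dagan and Feldman, 2020], a polynomial gain for quadratic functionals [Butucea et al., 2023], and a logarithmic gain for a single quantile [Aamand et al., 2025]. Joseph et al. [2020] separated $k$ from $k+1$ rounds using pointer chasing. These results do not answer the following question:

*Does robustness force a locally private nonparametric regression to be online, and what exactly is each update of the model worth?*

Table 1 compares our answer with earlier work. The contributions are as follows.

- **The rate for every number of rounds.** Theorem 1 gives matching bounds, including logarithmic factors, for the quantile, Huber and smoothed Huber losses and every smoothness of the error density. For quantile regression with a bounded error density, no fixed number of rounds is enough.
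- **General M-estimators.** Theorem 2 determines the one-round risk of every convex loss with linear tails. It also shows that $O(\log\log N)$ rounds suffice for all of them.
- **A one-pass protocol.** Each user sends one randomized sign of a public Gaussian process. The design density and the error distribution need not be known.

Table 1: The role of interaction in related results.

| Work | Problem | Robust loss | Pure LDP | Rounds |
|---|---|---|---|---|
| Györfi and Kroll [2022] | Hölder mean regression | ✗ | ✓ | uses one |
| Gu et al. [2025] | kernel Huber regression | ✓ | ✗ | uses $n$ |
| Liu and Hu [2026] | linear quantile regression | ✓ | ✓ | uses $n$ |
| Aamand et al. [2025] | one quantile | ✓ | ✓ | logarithmic gap |
| This paper | Hölder M-regression | ✓ | ✓ | sharp rate for every $k$ |

Several ingredients are borrowed. The protocol is a factorization mechanism [Edmonds et al., 2020] applied to smoothed scores [Horowitz, 1998]. Its randomizer is a public-coin form of that of Duchi et al. [2018], as in Liu et al. [2026]. The lower bound combines round elimination [Miltersen et al., 1998] with the Fourier method of discrepancy theory [Beck and Chen, 1987]. Discrepancy was applied to private halfspace counting by Muthukrishnan and Nikolov [2012]. Geometrically converging exponents also occur in batched bandits [Perchet et al., 2016].

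## 2 Problem formulation

Users $i=1,\dots,n$ hold independent copies $D_i$ of $(X,Y)\in[0,1]^d\times\mathbb R$, where

$$Y=f(X)+e,\qquad \mathbb E[\psi(e)\mid X]=0.$$

The *score* $\psi$ is the derivative of a convex loss with linear tails. That is, it is nondecreasing, constant on each side of a bounded interval, and satisfies $\psi(-\infty)<0<\psi(\infty)$. We call it a *spline of degree* $\sigma\in\{0,1,2,\dots\}$ if

$$\psi(z)=c_0+\sum_{i\ge1} c_i(z-b_i)_+^{\sigma},$$

with finitely many distinct knots $b_i$, nonzero $c_i$ for $i\geq1$, and $z_+^0=\mathbb 1\{z>0\}$. Quantile scores have degree 0. The Huber score $-\tau+(z+\tau)_+-(z-\tau)_+$ has degree 1.

For $s>0$, the norm $\|\cdot\|_{C^s}$ controls the derivatives of order at most $\lceil s\rceil-1$ and the Hölder seminorm, with exponent $s+1-\lceil s\rceil$, of the highest ones. The $C^0$ norm is the supremum norm. Fix $\beta>1$ and $\gamma\ge0$.

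**Assumption 1.** *The density of $X$ takes values in $[1/M,M]$, and $\|f\|_{C^\beta}\le M$.*

**Assumption 2.** *Given $X=x$, the error has a density $\pi_x$ with $\|\pi_x\|_{C^\gamma}\le M$.*

**Assumption 3.** *The function $m_x(t)=\mathbb E[\psi(e-t)\mid X=x]$ satisfies $m_x(0)=0$ and $|m_x(t)|\ge|t|/M$ for $|t|\le1/M$.*

For quantile and Huber scores, the last inequality follows from a lower bound on $\pi_x$ near zero. The errors may be skewed and heteroscedastic, and they need no moments. We take $M\ge M_0(\psi,\gamma)$ large enough to allow the construction in Appendix B.3.

In a **$k$-round protocol**, user $i$ sends in round $j$ a message $Z_{ij}$ with density $\mathsf q_{ij}(\cdot\mid D_i,\text{past})$. The past consists of public randomness and all messages from earlier rounds. Messages within a round are conditionally independent, and a user may stay silent. The protocol is $\varepsilon$-LDP if

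$$L_{ij}(D)=\prod_{l\le j}\mathsf q_{il}(Z_{il}\mid D,\text{past})\quad\text{satisfies}\quad L_{ij}(D)\le e^\varepsilon L_{ij}(D')$$

for all $i,j,D,D'$ and all transcripts. This is the fully interactive model [Joseph et al., 2019]. We use pure privacy because approximate LDP with a fixed additive slack lets a fixed fraction of users publish their records.

Let $\mathfrak M_k$ be the infimum, over such protocols and all estimators based on the transcript, of the largest value of $\mathbb E\int(\hat f-f)^2dx$ under Assumptions 1–3.

Throughout, $0<\varepsilon\le1$ and $N=n\varepsilon^2\ge3$. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $\psi,\beta,\gamma,d,M$. We write

$$\nu=1+\sigma+\gamma,\qquad \ell=\lceil\beta\rceil-1.$$

For a score that is not a spline, we set $\sigma=\gamma=0$. The Fourier transform is $\hat g(\omega)=\int g(y)e^{-i\omega y}dy$.

## 3 Methodology

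### 3.1 Smoothed scores

The reports of one round must support an estimating equation at many candidate fits. The cost of this is measured by a factorization norm. For a class $\mathcal G$ of functions, write $\operatorname{fac}(\mathcal G)\le\Gamma$ if there is a map $\Phi$ into the unit ball of a separable Hilbert space such that every $g\in\mathcal G$ equals $\langle v_g,\Phi(\cdot)\rangle$ with $\|v_g\|\le\Gamma$.

Fix an even $K\in C_c^\infty(-1,1)$ with integral one and vanishing moments of orders $1,\dots,\lceil\nu\rceil$. Put $K_w=w^{-1}K(\cdot/w)$ and $\psi_w=\psi*K_w$. Let $\mathcal G(w,R,G)$ consist of the functions

$$(u,r)\mapsto u^\alpha\psi_w(r-q(u))\quad\text{on }[0,1]^d\times\mathbb R.$$

Here $|\alpha|\le\ell$, and $q$ is a polynomial of degree at most $\ell$ with $\|q\|_\infty\le R$ and $\|\nabla q\|_\infty\le G$.

**Lemma 1.** *For all $w,R,G>0$, we have $\operatorname{fac}(\mathcal G(w,R,G))\le C\,\Gamma(w,R,G)$, where*

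$$\Gamma(w,R,G)=1+\sum_{t\in\{w,2w,4w,\dots\}}(1\wedge t)^\sigma\Big(1\wedge\frac Rt\Big)\Big(1+\frac Gt\Big)^{d/2}.$$

### 3.2 One-bit private local polynomial M-estimation

Choose bandwidths $1=h_0\ge h_1\ge\dots\ge h_k$ that are powers of two, and a small constant $\kappa>0$. In round $j$, put

$$h=h_j,\qquad \delta=h^\beta,\qquad w=\delta^{1/\nu},\qquad R=h_{j-1}^\beta,\qquad G=Rh/h_{j-1}.\tag{1}$$

Partition $[0,1]^d$ into cubes $Q$ of side $h$. Each lies in a cube $Q'$ of side $h_{j-1}$, which carries a polynomial $\hat p_{Q'}$ from the previous round. The initial polynomial is zero.

On $Q$, use the rescaled coordinate $u\in[0,1]^d$, and take norms and gradients of polynomials in $u$. Let $\phi(u)$ be the vector of monomials of degree at most $\ell$. The *candidates* are the polynomials whose coefficients in this basis lie in $\delta\mathbb Z\cap[-M,M]$. For a candidate $p$, let $U(p)$ be the least $U\in\{1,2,4,\dots\}$ such that

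$$\|p-\hat p_{Q'}\|_\infty\le UR,\qquad \|\nabla(p-\hat p_{Q'})\|_\infty\le UG.$$

Let $\Phi_U$ be the map from Lemma 1 for $\mathcal G(\kappa^2Uw,UR,UG)$. Define $\Phi(x,y)\in\ell^2$ with one block for each pair $(Q,U)$, equal to

$$\tfrac12U^{-1/4}\,\mathbb 1_Q(x)\,\Phi_U\big(u,\;y-\hat p_{Q'}(x)\big).$$

These blocks have total norm at most one. Add a coordinate that makes the norm exactly one.

Term by term, $\Gamma(\kappa^2Uw,UR,UG)\le C_\kappa U^\sigma\Gamma(w,R,G)$. Hence there are vectors $v_{Q,p,\alpha}$ with

$$\begin{aligned}
\langle v_{Q,p,\alpha},\Phi(x,y)\rangle&=\mathbb 1_Q(x)\,u^\alpha\,\psi_{\kappa^2U(p)w}(y-p(x)),\\
\|v_{Q,p,\alpha}\|&\le C_\kappa U(p)^{\sigma+1/4}\,\Gamma(w,R,G).
\end{aligned}\tag{2}$$

---

**Algorithm 1.** For $j=1,\dots,k$:

1. Take $n_j=\lfloor n/(2(k-j+1)^2)\rfloor$ new users. Give each an independent public sequence $\xi_i$ of independent standard normal variables.
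2. User $i$ computes $\operatorname{sign}\langle\xi_i,\Phi(D_i)\rangle$, flips it with probability $1/(1+e^\varepsilon)$, and sends the result $Z_i$.
3. For each cube $Q$ and candidate $p$, form the vector $\hat\Psi(p)$ with coordinates
$$\hat\Psi_\alpha(p)=\frac{\sqrt{\pi/2}\,\coth(\varepsilon/2)}{n_jh^d}\sum_iZ_i\langle\xi_i,v_{Q,p,\alpha}\rangle.$$
4. Let $\hat p_Q$ minimize $|\hat\Psi(p)|+\kappa\delta U(p)^\nu$ over the candidates.

Output $\hat f=\hat p_Q$ on each cube $Q$ of side $h_k$.

---

**Remark 1.** Each user applies randomized response once, so Algorithm 1 is $\varepsilon$-LDP.

**Remark 2.** The index $U$ lets a round recover from a poor earlier fit. This removes the need for a union bound over cubes or rounds, which would cost logarithmic factors.

## 4 Theoretical properties

Define

$$A=2\beta+d+\frac{\beta(d-2\sigma)}{\nu},\qquad B=d(\beta-1),\qquad a_\infty=\frac1{2\beta+2d},$$

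$$a_0=0,\qquad a_j=\min\Big\{\frac{1+Ba_{j-1}}{A},\;a_\infty\Big\}.\tag{3}$$

Note that $A=d+\beta(d+2+2\gamma)/\nu>0$. There are two regimes.

- If $\nu=1$, then $A-B=1/a_\infty$. Hence $a_k=a_\infty(1-\rho^k)$ with $\rho=B/A$.
- If $\nu>1$, then $A-B<1/a_\infty$, so $(1+Ba)/A-a$ is bounded away from zero on $[0,a_\infty]$. Hence $k^*=\min\{k:a_k=a_\infty\}$ is finite.

Call $k$ *critical* if $\sigma=0$ and $\nu a_{k-1}<a_k=a_\infty$. This can happen only when $\gamma>0$ and $k=k^*$.

**Theorem 1** (Every number of rounds). *Let $\psi$ be a spline score of degree $\sigma$. Uniformly in $k\ge1$, $n$ and $\varepsilon$,*

$$\mathfrak M_k\asymp\begin{cases}N^{-2\beta a_k},&k\text{ not critical},\\[2pt] (N/\log^2N)^{-\beta/(\beta+d)},&k\text{ critical}.\end{cases}$$

*Algorithm 1, with suitable bandwidths, attains these rates.*

The recursion has a geometric meaning. To reach accuracy $\delta$, a round must measure the law of $(X,Y)$ inside a slab of thickness $w$ that follows the graph of $f$, shifted by a knot. The previous round gives the slope of $f$ only approximately, which leaves about $(G/w)^d$ possible orientations of the slab. They all share one privacy budget. A better slope estimate leaves fewer orientations, and a smoother score gives the slab less weight.

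The squared logarithm at a critical $k$ also appears in private estimation of a distribution function [Edmonds et al., 2020; Liu et al., 2026].

**Corollary 1** (Quantile regression). *If $\sigma=\gamma=0$, then*

$$\mathfrak M_k\asymp N^{-\frac{\beta}{\beta+d}(1-\rho^k)},\qquad \rho=\frac{d(\beta-1)}{d\beta+2\beta+d}.$$

*For every sufficiently large constant $C$, the least $k$ with $\mathfrak M_k\le CN^{-\beta/(\beta+d)}$ is $\log\log N/\log(1/\rho)+O(1)$.*

**Corollary 2** (Huber regression). *Let $\psi$ be the Huber score and $\gamma=0$. The rate $N^{-\beta/(\beta+d)}$ requires exactly $k^*$ rounds.*

*(i) If $\beta(d-2)\le2d$, then $k^*=1$.*

*(ii) Otherwise $k^*\ge2$ and $\mathfrak M_1\asymp N^{-4\beta/(\beta d+2\beta+2d)}$.*

*(iii) If $\beta=d$, then $k^*=\log_2d+O(1)$, with an absolute constant in the remainder.*

We next drop the spline assumption. Put $\psi^\circ=\psi-\psi*K$, which is bounded and compactly supported.

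**Theorem 2** (Every loss). *Let $\psi$ be any score, let $\gamma=0$, and let $\rho$ be as in Corollary 1.*

*(i) For every $k$, $\;N^{-\beta/(\beta+d)}\lesssim\mathfrak M_k\lesssim N^{-\frac{\beta}{\beta+d}(1-\rho^k)}$.*

*(ii) The one-round risk satisfies*

$$\mathfrak M_1^{1/2}\asymp\inf_{0<h\le1,\;g\in L^1(\mathbb R)}\left\{h^\beta+\|\psi^\circ-g\|_1+\frac{1+\int(1+h|\omega|)^{d/2}|\hat g(\omega)|\,d\omega}{\sqrt N\,h^d}\right\}.$$

By (i), the quantile loss is the hardest loss for every $k$. By (ii), one round attains the benchmark rate exactly when, for every $h\le1$, some $g$ satisfies $\|\psi^\circ-g\|_1\lesssim h^\beta$ and $\int(1+h|\omega|)^{d/2}|\hat g|\lesssim1$. All proofs are in Appendix B.

## 5 Examples

**Example 5.1 (A conditional median).** Take $d=1$, $\beta=2$ and $\gamma=0$. One, two and three rounds give the rates $N^{-4/7}$, $N^{-32/49}$ and $N^{-228/343}$. Unlimited interaction gives $N^{-2/3}$.

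**Example 5.2 (Symmetric heavy tails).** Suppose that every $\pi_x$ is symmetric and uniformly bounded below near zero, as with Cauchy errors. Every odd score that increases strictly near zero then identifies the same $f$. A spline of degree $\sigma\ge d/2$ gives $a_1=a_\infty$, so one round is optimal.

**Example 5.3 (Independent errors).** The need for interaction does not come only from heteroscedasticity. For a spline score, Appendix B.6 shows that one round has risk $\gtrsim N^{-2\nu/(d+2+2\gamma)}$ even when $e$ is independent of $X$. For quantile regression with $\gamma=0$, this is polynomially worse than the benchmark whenever $\beta>2$.

# Appendix

## A Limitations

The results concern Hölder classes with $\beta>1$, a fixed score, and pure privacy with $\varepsilon\le1$. They do not cover general kernels or adaptation to unknown $\beta$ and $\gamma$. For scores that are not splines, the bounds in Theorem 2(i) need not match at intermediate $k$. We make no claim about the running time of Algorithm 1.

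## B Technical proofs

### B.1 Proof of Lemma 1

We use two facts.

First, $\operatorname{fac}$ is subadditive. Suppose that each member of $\mathcal G$ is a sum $\sum_lg_l$ with $g_l\in\mathcal G_l$ and $\operatorname{fac}(\mathcal G_l)\le\Gamma_l$. Put $\Gamma=\sum_l\Gamma_l$. The map $\bigoplus_l(\Gamma_l/\Gamma)^{1/2}\Phi_l$ and the vectors $\bigoplus_l(\Gamma/\Gamma_l)^{1/2}v_{g_l}$ show that $\operatorname{fac}(\mathcal G)\le\Gamma$. The same argument applies to integrals.

Second, the Sobolev space $W^{d+1,2}(\mathbb R^{d+1})$ has a bounded reproducing kernel. Its ball of radius $\Gamma$ therefore has $\operatorname{fac}\le C\Gamma$.

Let $\psi$ be a spline and put $g_t=\psi_t-\psi_{2t}$. The kernel $K_t-K_{2t}$ annihilates polynomials of degree at most $\sigma$, so $g_t$ vanishes at distance more than $2t$ from the knots. On any interval of length $4t$, the function $\psi$ is within $C(1\wedge t)^\sigma$ of such a polynomial. Consequently,

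$$\|g_t^{(i)}\|_\infty\le C_i(1\wedge t)^\sigma t^{-i}.$$

Since $\|\psi_t'\|_\infty\le C/t$, telescoping gives

$$\psi_w(r-q)=\psi_w(r)+\sum_{t\in\{w,2w,\dots\}}[g_t(r-q)-g_t(r)].$$

The first term contributes finitely many bounded functions $u^\alpha\psi_w(r)$, and so has $\operatorname{fac}\le C$.

For the term indexed by $t$, let $\lambda=1+G/t$. Take a smooth cutoff $\varphi_0$ that equals one on $[0,1]^d$ and is supported in $[-1,2]^d$. With $u=z/\lambda$, define

$$F(z,y)=\varphi_0(u)\,u^\alpha\,[g_t(ty-q(u))-g_t(ty)].$$

Norms on polynomials of bounded degree are equivalent. Thus, on the support of the cutoff, the derivatives of positive order of $z\mapsto q(z/\lambda)/t$ are at most $CG/(t\lambda)\le C$. All derivatives of $F$ up to order $d+1$ are therefore at most $C(1\wedge t)^\sigma$.

The bracket also equals $-(q/t)\int_0^1t\,g_t'(ty-\vartheta q)\,d\vartheta$, and $q/t$ and its derivatives are at most $CR/t$. This gives the second bound $C(1\wedge t)^\sigma R/t$. The support of $F$ has volume at most $C\lambda^d$, so

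$$\|F\|_{W^{d+1,2}}\le C(1\wedge t)^\sigma(1\wedge R/t)\lambda^{d/2}.$$

The change of variables $(u,r)\mapsto(\lambda u,r/t)$ does not depend on $q$, so the two facts prove the lemma for splines.

For a general score, $\psi(z)=\psi(-\infty)+\int\mathbb 1\{z>b\}\,d\psi(b)$ almost everywhere. Take the map $\Phi$ just constructed for a unit step, and average $\Phi(u,r-b)$ over the normalized measure $d\psi(b)$. This gives the bound with $\sigma=0$. ∎

### B.2 Proof of the upper bound in Theorem 1

We first assume that $2k^2\le n$, that $k\le k^*+1$ if $\nu>1$, and that in every round the quantities in (1) satisfy

$$\Gamma(w,R,G)\le C\sqrt N\,h^{\beta+d}.\tag{4}$$

Steps 1 and 2 show that the risk is then $O(h_k^{2\beta})$. Step 3 chooses the bandwidths.

**Step 1: one round.** Let $p_Q^*$ be the Taylor polynomial of $f$, of degree $\ell$, at the corner $u=0$ of $Q$. Put

$$\mathcal E_Q=1+\|\hat p_Q-p_Q^*\|_\infty/\delta.$$

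For the initial cube, $\mathcal E_Q\le C$. Let $p^\circ$ be the candidate obtained by rounding the coefficients of $p_Q^*$ toward zero. Then $|p^\circ-f|\le C\delta$ on $Q$. Write

$$p^\circ-\hat p_{Q'}=(p^\circ-p_Q^*)+(p_Q^*-p_{Q'}^*)+(p_{Q'}^*-\hat p_{Q'}).$$

On $Q$, the three terms have supremum norms at most $C\delta$, $CR$ and $R\mathcal E_{Q'}$. Their gradients in $u$ are at most $C\delta$, $CG$ and $CG\mathcal E_{Q'}$. Here we used Taylor's theorem for $f$ and $\nabla f$, and Markov's inequality for polynomials on $Q'$. Since $\delta\le G\le R$,

$$U(p^\circ)\le C\mathcal E_{Q'}.\tag{5}$$

Define $\Psi(p)=h^{-d}\,\mathbb E[\mathbb 1_Q(X)\phi(u)\psi(Y-p(X))]$. The function $m_x$ is nonincreasing, and it is Lipschitz because $\pi_x$ is bounded. Candidates are uniformly bounded, so Assumptions 1 and 3 give

$$\Psi(p)=-\int_{[0,1]^d}\phi\,(p-f)\,\omega_p\,du$$

for a weight with $c\le\omega_p\le C$. The matrix $\int\phi\phi^\top\omega_p\,du$ has smallest eigenvalue at least $c$. With $t(p)=1+\|p-p^\circ\|_\infty/\delta$, we obtain

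$$|\Psi(p^\circ)|\le C\delta,\qquad t(p)\le C\big(1+|\Psi(p)|/\delta\big).\tag{6}$$

Now condition on the earlier rounds. For a unit vector $\Phi$,

$$\mathbb E[\operatorname{sign}\langle\xi,\Phi\rangle\,\langle\xi,v\rangle]=\sqrt{2/\pi}\,\langle v,\Phi\rangle.$$

By (2), the mean of $\hat\Psi(p)$ is therefore $\Psi(p)$ with $\psi$ replaced by $\psi_{\kappa^2U(p)w}$. For a spline,

$$m_x^{(\sigma+1)}(t)=(-1)^{\sigma+1}\sigma!\sum_{i\ge1}c_i\pi_x(t+b_i).$$

Taylor's theorem and the vanishing moments of $K$ give $\|m_x*K_t-m_x\|_\infty\le Ct^\nu$ for all $t>0$. For a general score this holds with $\nu=1$, because $m_x$ is Lipschitz. The bias of $\hat\Psi(p)$ is thus at most $C\kappa^2U(p)^\nu\delta$, which is at most $\kappa U(p)^\nu\delta/2$ for small $\kappa$.

Write the norm of the centered part of $\hat\Psi(p)$ as $\delta\,U(p)^{\sigma+1/4}V(p)$. We have $|Z_i\langle\xi_i,v\rangle|=|\langle\xi_i,v\rangle|$. The Marcinkiewicz–Zygmund inequality, (2) and (4) then give

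$$\|V(p)\|_{L^s}\le C_{s,\kappa}(k-j+1)\qquad\text{for all }s\ge2.$$

Put $\mu=4(\sigma+1)/3$. Considering separately the cases $V\le\kappa U^{3/4}/2$ and $V>\kappa U^{3/4}/2$ shows that $U^{\sigma+1/4}V\le\kappa U^\nu/2+C_\kappa V^\mu$. Hence, for every candidate,

$$|\hat\Psi(p)-\Psi(p)|\le\delta\big[\kappa U(p)^\nu+C_\kappa V(p)^\mu\big].$$

The first term is exactly the penalty in Algorithm 1. Comparing $\hat p_Q$ with $p^\circ$ yields

$$|\Psi(\hat p_Q)|\le|\Psi(p^\circ)|+2\kappa\delta U(p^\circ)^\nu+C_\kappa\delta\big[V(p^\circ)^\mu+V(\hat p_Q)^\mu\big].\tag{7}$$

Let $\Xi=\max_pV(p)^\mu t(p)^{-1/2}$. The candidates lie on a lattice of fixed dimension, so $\sum_pt(p)^{-s/2}\le C$ for large $s$. Bounding the maximum by a sum gives $\|\Xi\|_{L^s}\le C_{s,\kappa}(k-j+1)^\mu$ for large $s$, and hence for all $s$.

By (5)–(7),

$$t(\hat p_Q)\le C+C\kappa\,\mathcal E_{Q'}^\nu+C_\kappa\,\Xi\,t(\hat p_Q)^{1/2}.$$

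Absorbing the square root gives

$$\mathcal E_Q\le C_1\kappa\,\mathcal E_{Q'}^\nu+C_\kappa(1+\Xi^2),\tag{8}$$

where $C_1$ does not depend on $\kappa$. We fix $\kappa\le1/(2C_1)$.

**Step 2: iteration.** If $\nu=1$, then (8) is a contraction. For every final cube,

$$\|\mathcal E_Q\|_{L^2}\le C\sum_{j=0}^k2^{-(k-j)}(k-j+1)^{2\mu}\le C.$$

If $\nu>1$, then $k$ is bounded, and induction in (8) bounds every moment of $\mathcal E_Q$. In both cases, $\sup_x\mathbb E(\hat f(x)-f(x))^2\le Ch_k^{2\beta}$.

**Step 3: bandwidths.** We may assume that $N$ exceeds a constant. If $\nu=1$, use at most $\lfloor\sqrt{N/2}\rfloor$ rounds. This changes $N^{-2\beta a_k}$ by at most a constant factor. If $\nu>1$, use at most $k^*$ rounds, except in the last case below.

Let $h_j$ be the least power of two that is at least $N^{-a_j}$. We bound $\Gamma(w,R,G)$ by splitting its sum at $t=G$.

- If $d>2\sigma$, the terms with $t\le G$ sum to at most $Cw^\sigma(G/w)^{d/2}$.
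- If $d\le2\sigma$, there are $O(\log(2/h))$ such terms, each at most $CG^\sigma\le Ch$. Their sum is bounded.
- The terms with $t>G$ have a bounded sum if $\sigma\ge1$. If $\sigma=0$, they sum to at most $C+C\log_+(R/(w\vee G))$.

Thus

$$\Gamma(w,R,G)\lesssim1+w^\sigma(G/w)^{d/2}+\mathbb 1\{\sigma=0\}\log_+\frac{R}{w\vee G}.\tag{9}$$

Put $\Lambda=\sqrt Nh^{\beta+d}$. Since $a_j\le a_\infty$, we have $\Lambda\ge1$. Since $Aa_j\le1+Ba_{j-1}$,

$$\frac{w^{2\sigma}(G/w)^d}{\Lambda^2}=\frac{h_{j-1}^B}{Nh_j^A}\le C.$$

It remains to bound the logarithm in (9) by $C\Lambda$ when $\sigma=0$.

- If $\nu=1$, it is at most $\log(h_{j-1}/h_j)\lesssim(h_{j-1}/h_j)^{B/2}=(G/w)^{d/2}\lesssim\Lambda$.
- If $\nu>1$ and $a_j<a_\infty$, then $\Lambda\ge N^c$, while the logarithm is $O(\log N)$.
- If $a_j\le\nu a_{j-1}$, then $R\le Cw$.

So (4) holds unless $j=k^*$ is critical. Suppose that it is.

If $k=k^*$, take $h_k\asymp(N/\log^2N)^{-a_\infty}$ instead. Then $\Lambda\asymp\log N$, and (4) holds.

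If $k>k^*$, replace the last round by two rounds with exponents $a_\infty/\nu$ and $a_\infty$. We have $a_{k^*-1}<a_\infty/\nu<a_\infty$, so both rounds still satisfy $Aa_j\le1+Ba_{j-1}$. They fall under the second and third cases above, respectively. ∎

### B.3 Tools for the lower bounds

Suppose that the records have law $P$, and write $PT=\int T\,dP$. Given the past before round $j$, the records are independent with laws proportional to $L_{i,j-1}\,dP$. The messages of round $j$ are therefore conditionally independent. Denote their conditional laws by $\mathsf M_{ij}(P)$.

Bounds like part (b) below are known [Duchi et al., 2018; Joseph et al., 2019]. We include its short proof.

**Lemma 2.** *(a) For each $i$, $j$ and past, there is a probability distribution $\Pi$ on functions with $|T|\le1$ such that, for all $P,P'$,*

$$\operatorname{KL}\big(\mathsf M_{ij}(P')\,\|\,\mathsf M_{ij}(P)\big)\le C\varepsilon^2\int(PT-P'T)^2\,\Pi(dT).$$

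*(b) For every $k$, the divergence between the transcript laws under $P$ and $P'$ is at most $CN\operatorname{TV}(P,P')^2$.*

*Proof.* (a) Scale $L=L_{i,j-1}$ to take values in $[1,e]$. Use the law of the message at one fixed record as the dominating measure. The message density $\mathsf q_z(D)$ then lies in $[e^{-2\varepsilon},e^{2\varepsilon}]$, so $|\mathsf q_z-1|\le7\varepsilon$.

The density of $\mathsf M_{ij}(P)$ is $1+P(L(\mathsf q_z-1))/PL\ge e^{-2}$. It differs from that of $\mathsf M_{ij}(P')$ by at most

$$|(P-P')(L(\mathsf q_z-1))|+7\varepsilon\,|(P-P')L|.$$

Now bound KL by the $\chi^2$ divergence. Let $\Pi$ give half its mass to $L/e$ and half to $L(\mathsf q_z-1)/(7e\varepsilon)$, with $z$ drawn from the dominating measure.

(b) The likelihood ratio of the transcripts is $\prod_ir_i$, where $r_i=P'L_{ik}/PL_{ik}$. We have $r_i\ge1/e$ and $|r_i-1|\le2\varepsilon\operatorname{TV}(P,P')$. Also $\mathbb E_Pr_i=1$, because $r_i$ is the likelihood ratio for changing only the law of user $i$. The divergence equals $\sum_i\mathbb E_P(r_i-1-\log r_i)$, and the bound follows. ∎

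The next lemma shows that a fixed test function has little correlation with an oscillation placed along a surface of random slope.

**Lemma 3.** *Let $0<h\le h'$, $R>0$ and $G=Rh/h'$. Let $S$ and $T$ be measurable with $|T|\le1$. Let $|\alpha|\le1$ vanish outside a subset of $[-h',h']^d$ of volume at most $(3h)^d$. Let $\chi$ be bounded and supported in $[-W,W]$. If $(\theta^0,\theta')$ is uniform on $[-1,1]^{1+d}$, then*

$$\mathbb E\left[\iint T(x,y)\alpha(x)\,\chi\Big(y-S(x)-R\theta^0-\frac{R\,\theta'\cdot x}{h'}\Big)dy\,dx\right]^2\le C\Big(1+\frac WR\Big)h^{2d}\sup_\omega\frac{|\hat\chi(\omega)|^2}{(1+G|\omega|)^d}.$$

*Proof.* Put

$$V(x,y)=\alpha(x)\,T(x,y+S(x))\,\mathbb 1\{|y|\le W+(d+1)R\},$$

and let $V_\omega(x)$ be its Fourier transform in $y$. The integral in the lemma is the value at $t=R\theta^0$ of

$$I(t)=\iint V(x,y)\,\chi(y-t-R\,\theta'\cdot x/h')\,dy\,dx.$$

Its Fourier transform in $t$ is

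$$\hat I(\omega)=\hat\chi(-\omega)\int V_\omega(x)\,e^{i\omega R\,\theta'\cdot x/h'}dx.$$

By Cauchy–Schwarz, the last integral has squared modulus at most $(3h)^d\|V_\omega\|_2^2$. By Plancherel's theorem in $x$, its mean square over $\theta'$ is at most $C(h/(G|\omega|))^d\|V_\omega\|_2^2$. Together these give the bound $Ch^d(1+G|\omega|)^{-d}\|V_\omega\|_2^2$.

The density of $R\theta^0$ is at most $1/(2R)$. Plancherel's theorem in $t$ and $y$ therefore bounds the expectation by

$$\frac{Ch^d}{R}\,\|V\|_2^2\,\sup_\omega\frac{|\hat\chi(\omega)|^2}{(1+G|\omega|)^d}.$$

Finally, $\|V\|_2^2\le Ch^d(W+R)$. ∎

**A base density.** Fix a smooth, compactly supported density $\pi_0$ with $\int\psi\pi_0=0$ that equals a constant $c_*>0$ within distance 4 of the convex hull of $\operatorname{supp}d\psi$. To construct it, start from a smooth plateau, add a bump far to one side to balance $\int\psi\pi_0$, and normalize. With $s_0=c_*(\psi(\infty)-\psi(-\infty))$, differentiation gives

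$$\int\psi(y-t)\pi_0(y)\,dy=-s_0t\qquad(|t|\le4).\tag{10}$$

We take $M_0=\max\{2/s_0,\;1+\|\pi_0\|_{C^\gamma}\}$. In all lower bounds, $X$ is uniform.

Consider errors with density $\pi_0$. Let $f$ be a signed sum of disjoint smooth bumps of height $ch^\beta$, one in each cube of side $h\asymp N^{-a_\infty}$. Changing one sign changes $P$ by at most $Cch^{\beta+d}$ in total variation. For small $c$, Lemma 2(b) and Assouad's lemma give

$$\mathfrak M_k\gtrsim N^{-\beta/(\beta+d)}\qquad\text{for every score and every }k.\tag{11}$$

### B.4 Proof of the lower bound in Theorem 1

By (11), we may assume that $N$ is large and that either $a_k<a_\infty$ or $k$ is critical. Steps 1–4 treat $a_k<a_\infty$. Step 5 treats a critical $k$.

**Step 1: scales.** If $j\ge1$ and $a_j<a_\infty$, then $Aa_j=1+Ba_{j-1}$ and $1>(2\beta+2d)a_j$. Hence

$$\Big(\frac{\beta(d-2\sigma)}{\nu}-d\Big)a_j>d(\beta-1)a_{j-1}.$$

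It follows that $d>2\sigma$ and that $\beta(a_j/\nu-a_{j-1})>a_j-a_{j-1}\ge0$. In particular, $a_j>\nu a_{j-1}$.

For $0\le j\le k$, let $h_j$ be the least power of two that is at least $N^{-a_j}$, and put

$$\delta_j=\eta_jh_j^\beta,\qquad w_j=(C_0\delta_j)^{1/\nu}.$$

We will fix a large constant $C_0$ first and a small constant $\eta$ afterwards. We choose the $\eta_j>0$ so that $\eta_k$ is bounded below independently of $N$ and $k$, and

$$\sum_{j=0}^k\eta_j+\sum_{j=1}^k\eta_j^{(d+2+2\gamma)/\nu}\eta_{j-1}^{-d}\le C\eta,\tag{12}$$

$$h_j\le h_{j-1}/2,\qquad w_j\le w_{j-1}/4,\qquad w_j\le C_0\delta_{j-1}\qquad(1\le j\le k).\tag{13}$$

If $\nu>1$, then $k$ is bounded. Choose $\eta_0,\eta_1,\dots$ successively small enough for (12). Then (13) holds for large $N$, because $a_j>\nu a_{j-1}$.

If $\nu=1$, take $\eta_j=\eta2^{j-k}$, which satisfies (12). Here $a_\infty-a_k=\rho(a_k-a_{k-1})/(1-\rho)$. So (11) already proves the theorem when $N^{a_k-a_{k-1}}<16$. Otherwise, since the increments of $a_j$ decrease, $h_j\le h_{j-1}/8$ for all $j\le k$. This gives (13).

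**Step 2: the prior.** Let $\varphi$ be smooth, equal to one on $[-1,1]^d$, and supported in $[-3/2,3/2]^d$. For each $j$ and each dyadic cube $Q$ of side $h_j$, with center $x_Q$, draw $\theta_Q=(\theta_Q^0,\theta_Q')$ independently and uniformly from $[-1,1]^{1+d}$. Put

$$F_j(x)=\delta_j\sum_{Q\text{ of side }h_j}\Big(\theta_Q^0+\theta_Q'\cdot\frac{x-x_Q}{h_j}\Big)\varphi\Big(\frac{x-x_Q}{h_j}\Big).$$

Let $f_j=F_0+\dots+F_j$, with $f_{-1}=0$, and let $f=f_k$.

The supports in each sum have bounded overlap. Hence $\|F_j\|_{C^\beta}\le C\eta_j$ and $\|F_j\|_\infty\le C\delta_j$. For small $\eta$, (12) gives $\|f\|_{C^\beta}\le M$. It also makes $w_0$ smaller than $1/4$ and than a quarter of every distance between knots. For large $C_0$ we have $\|F_j\|_\infty\le w_j/8$, and therefore

$$|f-f_{j-1}|\le w_j/4.\tag{14}$$

We now construct a conditional law whose regression function is exactly $f$. Take $\zeta\in C_c^\infty(-2,2)$ with $\zeta=1$ on $[-1,1]$ and $\hat\zeta(\omega)=O(|\omega|^d)$ at zero. One choice is the $d$-th derivative of $z^d\zeta_0(z)/d!$, where $\zeta_0\in C_c^\infty(-2,2)$ equals one on $[-1,1]$. Put

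$$\chi_w(y)=\frac{(-1)^{\sigma+1}s_0}{\sigma!\,c_1}\,w^{-\sigma-1}\zeta^{(\sigma+1)}(y/w),$$

$$\Delta_j(x,y)=F_j(x)\,\chi_{w_j}\big(y-b_1-f_{j-1}(x)\big).$$

Under $P_\theta$, let the conditional density of $Y$ be $\pi_0(y)+\sum_{j=0}^k\Delta_j(x,y)$.

Each $\Delta_j$ has integral zero in $y$, and its $C^\gamma$ norm in $y$ is at most $C\delta_jw_j^{-\nu}=C/C_0$. By (14), it is supported where

$$\tfrac34w_j\le|y-b_1-f(x)|\le\tfrac94w_j.$$

These sets are disjoint by (13), and $\pi_0=c_*$ on them. For large $C_0$, the sum of any subset of the $\Delta_j$ is therefore bounded by $c_*/2$, and adding it to $\pi_0$ gives a density. Assumption 2 holds by disjointness if $\gamma=0$, and because $k$ is bounded if $\gamma>0$.

Integrating by parts $\sigma+1$ times and using (14),

$$\int\psi(y-f(x))\Delta_j(x,y)\,dy=\frac{s_0F_j(x)}{c_1}\sum_{i\ge1}c_i\,\zeta\Big(\frac{f(x)-f_{j-1}(x)+b_i-b_1}{w_j}\Big)=s_0F_j(x).$$

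Together with (10), this gives $m_x(0)=-s_0f(x)+s_0\sum_jF_j(x)=0$. The conditional density is at least $\pi_0/2$, so $-m_x'\ge s_0/2$ on $[-1,1]$. Thus every $P_\theta$ satisfies Assumptions 1–3.

**Step 3: a comparison experiment.** Fix a cube $Q_k$ of side $h_k$, with ancestors $Q_0\supset\dots\supset Q_k$. Write $\lambda Q$ for the concentric dilate of $Q$. By (13), $3Q_j\subset2Q_{j-1}$.

For $1\le j\le k$, obtain $P_\theta^{(j)}$ from $P_\theta$ by deleting $\Delta_j,\dots,\Delta_k$ at all $x\in3Q_j$. For $l\ge j$, the parameter $\theta_{Q_l}$ affects only the terms $\Delta_i(x,\cdot)$ with $i\ge l$ and $x\in3Q_l\subset3Q_j$. Hence $P_\theta^{(j)}$ does not depend on $\theta_{Q_l}$ for any $l\ge j$.

Let $\mathbb P$ be the joint law of $\theta$ and the true transcript. Let $\tilde{\mathbb P}$ be the joint law with the same prior, in which the messages of round $j$ are drawn independently from $\mathsf M_{ij}(P_\theta^{(j)})$. The preceding paragraph gives the following property for every $0\le j\le k$:

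> Under $\tilde{\mathbb P}$, the vector $\theta_{Q_j}$ is uniform and independent of the pair formed by all other parameters and the transcript through round $j$.

**Step 4: the two experiments are close.** Condition, under $\tilde{\mathbb P}$, on the past before round $j$ and on all parameters except $\theta_{Q_{j-1}}$. This fixes the distributions $\Pi$ of Lemma 2(a) and leaves $\theta_{Q_{j-1}}$ uniform. For $|T|\le1$,

$$(P_\theta-P_\theta^{(j)})T=\sum_{l\ge j}I_l,\qquad I_l=\int_{3Q_j\cap[0,1]^d}\int T\,\Delta_l\,dy\,dx.$$

For $l\ge j$, the factor $F_l$ is now fixed. On $3Q_j\subset2Q_{j-1}$, the function $f_{l-1}$ is a fixed function plus

$$\delta_{j-1}\big(\theta^0_{Q_{j-1}}+\theta'_{Q_{j-1}}\cdot(x-x_{Q_{j-1}})/h_{j-1}\big).$$

So Lemma 3 applies with $h=h_j$, $h'=h_{j-1}$, $R=\delta_{j-1}$ and $W=2w_l\le CR$. The choice of $\zeta$ gives $|\hat\chi_w(\omega)|\le Cw^{-\sigma}|w\omega|^{d/2}$. Hence

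$$\mathbb EI_l^2\le C\delta_l^2\,w_l^{d-2\sigma}\,(h_jh_{j-1}/\delta_{j-1})^d.\tag{15}$$

We have $d>2\sigma$, $w_l\le w_j$ and $\sum_{l\ge j}\delta_l\le2\delta_j$. Minkowski's inequality, Lemma 2(a) and the chain rule give

$$\begin{aligned}
\operatorname{KL}(\tilde{\mathbb P}\,\|\,\mathbb P)&\le CN\sum_{j=1}^k\delta_j^2\,w_j^{d-2\sigma}\Big(\frac{h_jh_{j-1}}{\delta_{j-1}}\Big)^d\\
&\le C\sum_{j=1}^k\eta_j^{(d+2+2\gamma)/\nu}\eta_{j-1}^{-d}\;\frac{Nh_j^A}{h_{j-1}^B}\;\le\;C\eta.
\end{aligned}$$

The last inequality uses $Aa_j=1+Ba_{j-1}$ and (12). For small $\eta$, Pinsker's inequality gives $\operatorname{TV}(\tilde{\mathbb P},\mathbb P)\le1/4$.

For $x\in Q_k$, the value $f(x)$ is $\delta_k\theta_{Q_k}^0$ plus a function of the remaining coordinates of $\theta$. By Step 3, the event $|\hat f(x)-f(x)|\ge\delta_k/2$ has probability at least $1/2$ under $\tilde{\mathbb P}$. It therefore has probability at least $1/4$ under $\mathbb P$.

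The cube $Q_k$ was arbitrary, and $\mathbb P$ does not depend on it. Integrating over $x$ gives

$$\mathfrak M_k\ge\delta_k^2/16\gtrsim N^{-2\beta a_k}.$$

**Step 5: a critical $k$.** Here $\sigma=0$, $k$ is bounded, and $a_\infty>\nu a_{k-1}$. Take $h_k\asymp(N/\log^2N)^{-a_\infty}$ and keep the earlier bandwidths. Conditions (12) and (13) can be arranged as before.

Let $J$ be the largest integer with $4^Jw_k\le\delta_{k-1}$. For large $N$, we have $J\ge c\log N$ with $c$ independent of the $\eta_j$. In $\Delta_k$, replace $\chi_{w_k}$ by

$$\bar\chi=\frac1J\sum_{l=0}^{J-1}\chi_{4^lw_k}.$$

Every width in this average lies between $w_k$ and $\delta_{k-1}/4\le w_{k-1}/4$. The verification of Assumptions 1–3 in Step 2 applies to each width, and hence to their average. Step 3 is unchanged. For rounds $j<k$, apply (15) to each width. Each is at most $w_j$, so these rounds obey the same bound as before.

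For round $k$, use $|\hat\chi_w(\omega)|\le C\min\{|w\omega|,|w\omega|^{-1}\}$. Summing over the geometric sequence of widths shows that the Fourier transform of $\bar\chi$ is bounded by $C/J$. By Lemma 3, this round adds at most

$$CN\delta_k^2h_k^{2d}/J^2\le C\eta_k^2$$

to the divergence. The end of Step 4 now gives $\mathfrak M_k\gtrsim h_k^{2\beta}$. ∎

### B.5 Proof of Theorem 2

Part (i) follows from (11) and Appendix B.2, which applies to every score with $\sigma=\gamma=0$.

For part (ii), define

$$\mathcal K(h)=\inf_g\Big\{\|\psi^\circ-g\|_1+\frac{1}{\sqrt Nh^d}\int(1+h|\omega|)^{d/2}|\hat g|\Big\},\qquad \mathcal T(h)=\mathcal K(h)+\frac1{\sqrt Nh^d}.$$

The function $\mathcal T$ is nonincreasing and tends to infinity at zero. Also $\mathcal T(1)\le C_*:=1+\|\psi^\circ\|_1$. Let $h_*$ be the least power of two in $(0,1]$ with $\mathcal T(h_*)\le C_*h_*^\beta$. By monotonicity, the infimum in the theorem is of order $h_*^\beta$.

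**Upper bound.** Put $h=h_*$ and choose $g$ within $h^\beta$ of the infimum defining $\mathcal K(h)$. Run one round of Algorithm 1 with the score $\tilde\psi=\psi*K+g$, with no index $U$ and no penalty. Keep only the candidates with $\|\nabla p\|_\infty\le Ch$. These include $p^\circ$.

Rescale $u$ by $1+h|\omega|$ and use $W^{d,2}(\mathbb R^d)$ as in Appendix B.1. This shows that the functions $u^\alpha e^{-i\omega p(u)}$ have $\operatorname{fac}\le C(1+h|\omega|)^{d/2}$ over a complex Hilbert space. Multiplying the feature map by $e^{i\omega r}$ does not change its norm.

Apply Fourier inversion to $g$, use subadditivity, and take real parts. Apply Lemma 1 with $w=1$ to $\psi*K$. This gives

$$\operatorname{fac}\{u^\alpha\tilde\psi(r-p(u))\}\lesssim1+\int(1+h|\omega|)^{d/2}|\hat g|\lesssim\sqrt Nh^{\beta+d}.$$

The bias of $\hat\Psi$ is at most $C\|\psi^\circ-g\|_1\le Ch^\beta$. Thus $|\hat\Psi(p)-\Psi(p)|\le h^\beta(C+V(p))$, where every moment of $V(p)$ is uniformly bounded. The argument leading from (6) and (7) to (8) gives $\mathfrak M_1\lesssim h^{2\beta}$.

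**Lower bound.** Put $h=h_*/2$, so that $\mathcal T(h)>h^\beta$. If $1/(\sqrt Nh^d)\ge h^\beta/2$, then (11) suffices. Otherwise $\mathcal K:=\mathcal K(h)\ge h^\beta/2$.

As a function of $\psi^\circ$, the quantity $\mathcal K$ is a seminorm on $L^1$. By the Hahn–Banach theorem, there is $\chi_0$ with $|\chi_0|\le1$, $\int\chi_0\psi^\circ=\mathcal K$, and

$$\Big|\int\chi_0g\Big|\le\frac1{\sqrt Nh^d}\int(1+h|\omega|)^{d/2}|\hat g|\qquad\text{for all real }g\in L^1.$$

Let $\varphi_1$ be a smooth cutoff that equals one on $\operatorname{supp}\psi^\circ$ and is supported within distance 2 of the convex hull of $\operatorname{supp}d\psi$. Put $\chi=\varphi_1\chi_0-K*(\varphi_1\chi_0)$. Testing the last display with $\varphi_1(y)\cos\omega y$ and $\varphi_1(y)\sin\omega y$ gives the last of the following properties:

$$|\chi|\le C,\qquad\int\chi=0,\qquad\int\psi\chi=\mathcal K,\qquad|\hat\chi(\omega)|\le\frac{C(1+h|\omega|)^{d/2}}{\sqrt Nh^d}.$$

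Take $f=F_0+F_1$ as in Appendix B.4, with $h_1=h$ and small constants $\eta_0,\eta_1$. Use the conditional density

$$\pi_0(y-F_0(x))+\frac{s_0F_1(x)}{\mathcal K}\,\chi(y-f(x)).$$

The second term is at most $C\eta_1$ in absolute value, and it is supported where the first equals $c_*$. By (10), $m_x(0)=-s_0F_1+s_0F_1=0$. So Assumptions 1–3 hold.

Form the comparison experiment by deleting the second term on $3Q_1$. Apply Lemma 2(a), and Lemma 3 with $R=\eta_0$ and $G=\eta_0h$. The divergence is at most $C(\eta_0)\,\eta_1^2$. For small $\eta_1$, the end of Step 4 in Appendix B.4 gives $\mathfrak M_1\gtrsim h^{2\beta}$. ∎

### B.6 Proofs of the corollaries and Example 5.3

**Corollary 1.** The formula follows from $a_k=a_\infty(1-\rho^k)$. The ratio of this rate to $N^{-\beta/(\beta+d)}$ is bounded exactly when $\rho^k\log N$ is bounded.

**Corollary 2.** Here $\nu=2$, $A=d+\beta(d+2)/2$, and no $k$ is critical. Parts (i) and (ii) follow by comparing $1/A$ with $a_\infty$.

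For (iii), let $\beta=d$. Then $B/A=2(d-1)/(d+4)$ and $Aa_\infty=(d+4)/8$. By (3), $k^*$ is the least $k$ with $\sum_{j<k}(B/A)^j\ge(d+4)/8$. This is $\log_2d+O(1)$.

**Example 5.3.** Take the random affine function $F_0$ of Appendix B.4, and let $w=(C_0\delta)^{1/\nu}$. Compare the conditional densities

$$\pi_0(y-F_0(x))\qquad\text{and}\qquad\pi_0(y-F_0(x))+\delta\,\chi_w(y-b_1-F_0(x)).$$

By the calculation in Step 2 of Appendix B.4, their regression functions are $F_0$ and $F_0+\delta$. In both models the error is independent of $X$.

Apply Lemma 2(a), and Lemma 3 with $h=h'=1$. The divergence between the one-round transcripts, averaged over $F_0$, is at most

$$CN\delta^2w^{d-2\sigma}\le CN\delta^{(d+2+2\gamma)/\nu}.$$

Take $\delta=cN^{-\nu/(d+2+2\gamma)}$. Le Cam's two-point method, with $F_0$ revealed after the reports are collected, gives risk $\gtrsim\delta^2$. ∎
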